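# The Number of Quadratic Forms Needed for Direct Determination of the Smoothing Parameter in Penalized Spline Regression

Claude

*Autonomous unpublished manuscript*

A direct method computes the smoothing parameter of a penalized spline from a few quadratic forms of the responses. We ask how many forms are needed when the Sobolev smoothness of the regression function is only known to lie in $[\beta_-,\beta_+]$, where $1/2<\beta_-<\beta_+\le m$ and $m$ is the order of the penalty. We assume Gaussian errors, a regular fixed design and sufficiently many knots. Let $\Phi(\beta)=(\beta+\frac12)e^{1/(4\beta+2)}-\frac12$, and let $\Phi^r$ be its $r$th iterate. If $\beta_+<\Phi^r(\beta_-)$, an explicit function of $r$ quadratic forms attains the minimax rate of MISE throughout the interval. If $\beta_+>\Phi^r(\beta_-)$, every measurable function of $r$ quadratic forms fixed in advance loses a power of the sample size. Each form therefore covers slightly more than a quarter of a derivative. In additive models with orthogonal design, away from the critical endpoints, the numbers of forms needed by the components add up.

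## 1. Introduction

The penalized spline estimator of Eilers and Marx [1] combines a rich B-spline basis with a difference penalty, and its accuracy depends mainly on the smoothing parameter. This parameter is usually found by a grid search with Mallows' $C_p$ or generalized cross-validation. Such criteria do not require knowledge of the smoothness of the regression function (see Li [2] and Kneip [3]), and neither does the method of Lepski [4]. The number of statistics which these procedures examine grows with the sample size.

Closed formulas are an attractive alternative. Plug-in bandwidths for kernel regression were developed by Ruppert et al. [5], among others, and Wand [6] gave a closed approximation to the optimal smoothing parameter of a penalized spline. Using the asymptotics of Claeskens et al. [7], Yoshida [8] proposed the direct method, in which regression spline pilots are inserted into the minimizer of an approximate mean integrated squared error (MISE). Recently, Bay and Yearick [9] computed the number of knots from two leave-one-out scores, taking the smoothness index as given.

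Yoshida's formula has a notable structure: it is the ratio of two quadratic forms of the responses, and neither matrix depends on the responses. This suggests the following question. Can a fixed number of quadratic forms replace the grid search when the smoothness is unknown, and if so, how many are needed?

Some limitations of inexpensive selectors are known. Loader [10] showed that plug-in bandwidths depend heavily on the specification of their pilots. The closest lower bounds that we know are those of Blanchard et al. [11] and Stankewitz [12], who showed that early stopping rules have a restricted range of adaptation. Their rules read spectral coefficients, or particular residuals, in a prescribed order. We know of no earlier bound for an arbitrary function of arbitrary quadratic forms, nor of a selector which adapts over an interval of smoothness with a bounded number of forms.

We obtain both for Gaussian regression on a regular design, with smoothness above $1/2$ and at most the order of the penalty. The two results have the same threshold, and only the case of equality is left open. For example, a cubic spline with second order penalty needs exactly four forms to adapt to all smoothness indices between 1 and 2. No ratio of two forms can do so, whatever the pilots.

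Section 2 describes the estimator. Section 3 gives the new rule and the lower bound. Section 4 treats additive models, Section 5 tabulates the threshold, and Section 6 discusses open problems. All theorems are proved in the appendix.

## 2. Penalized Spline Estimator

We observe
$$Y_i=f(x_i)+\varepsilon_i,\qquad i=1,\dots,n,\tag{1}$$
where the $x_i\in[0,1]$ are fixed and the $\varepsilon_i$ are independent $N(0,\sigma^2)$. We write $\|\cdot\|$ for the norm of $L^2[0,1]$ and $H^\beta$ for the $L^2$ Sobolev space of real order $\beta$ on $[0,1]$. The Euclidean norm is $|\cdot|$, and $\langle f,g\rangle_n=n^{-1}\sum_if(x_i)g(x_i)$ has norm $\|\cdot\|_n$.

Fix integers $1\le m\le p$. Let $\mathcal S$ be the space spanned on $[0,1]$ by the B-splines $B_{-p},\dots,B_{K-1}$ of degree $p$ with knots $k/K$. As in [1], the knots continue equidistantly outside the interval. The dimension of $\mathcal S$ is $N=K+p$. The estimator $\hat f_\lambda$ is the spline $g=\sum_kb_kB_k$ which minimizes
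$$\sum_{i=1}^n\{Y_i-g(x_i)\}^2+\lambda|D_m\mathbf b|^2,\tag{2}$$
where $D_m$ is the $m$th difference matrix. The value $\lambda=\infty$ is understood as a limit.

Fix $1/2<\beta_-<\beta_+\le m$ and put
$$a(\beta)=\frac1{2\beta+1},\qquad a_-=a(\beta_+),\qquad a_+=a(\beta_-).$$
Thus $0<a_-<a_+<1/2$. The minimax rate of MISE over a ball of $H^\beta$ is $n^{-2\beta/(2\beta+1)}=n^{a(\beta)-1}$. The following condition is assumed throughout.

**(D)** There are integers $q=q_n$ and a constant $C$ such that each cell of the partition of $[0,1]$ into $q$ equal intervals contains between $n/(Cq)$ and $Cn/q$ design points. Moreover, $n^{a_+}\le K=o(q)$.

For equidistant design points, (D) allows any $K$ with $n^{a_+}\le K=o(n)$.

We use the Demmler–Reinsch basis [13]. This is a basis $\phi_1,\dots,\phi_N$ of $\mathcal S$, orthonormal for $\langle\cdot,\cdot\rangle_n$, in which $g=\sum_\nu\theta_\nu\phi_\nu$ satisfies $K^{2m-1}|D_m\mathbf b|^2=\sum_\nu\tau_\nu\theta_\nu^2$ with $0\le\tau_1\le\dots\le\tau_N$. With $X_\nu=\langle\mathbf Y,\phi_\nu\rangle_n$,
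$$\hat f_\lambda=\sum_{\nu=1}^N\frac{X_\nu}{1+\mu\tau_\nu}\phi_\nu,\qquad \mu=\frac{\lambda}{nK^{2m-1}}.\tag{3}$$
Finally, $\hat\sigma^2=(n-N)^{-1}\sum_i\{Y_i-\hat f_0(x_i)\}^2$ is the residual variance of the regression spline.

## 3. Direct Determination from $r$ Quadratic Forms

A *direct rule of order $r$* is a smoothing parameter of the form
$$\hat\lambda=\Lambda(\mathbf Y^TA_1\mathbf Y,\dots,\mathbf Y^TA_r\mathbf Y),\tag{4}$$
where the $A_\ell$ are nonrandom symmetric matrices and $\Lambda:\mathbb R^r\to[0,\infty]$ is measurable. The matrices and $\Lambda$ may depend in any way on $n$, the design and $\beta_\pm$. Let
$$\mathcal R_n(\hat\lambda,\beta)=n^{2\beta/(2\beta+1)}\sup_{\|f\|_{H^\beta}\le Q}E\|\hat f_{\hat\lambda}-f\|^2.$$
We call the rule *adaptive* if $\mathcal R_n(\hat\lambda,\beta)=O(1)$ for every $\beta\in[\beta_-,\beta_+]$ and all $Q,\sigma>0$.

Define
$$\Phi(\beta)=\Big(\beta+\frac12\Big)\exp\Big(\frac1{4\beta+2}\Big)-\frac12,\qquad \psi(a)=ae^{-a/2},\tag{5}$$
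and denote their iterates by $\Phi^r$ and $\psi^r$. Since $a(\Phi(\beta))=\psi(a(\beta))$, the inequality $\beta_+<\Phi^r(\beta_-)$ is equivalent to $a_->\psi^r(a_+)$. When it holds, we can choose
$$a_-=t_0<t_1<\dots<t_r=a_+,\qquad 2\log(t_\ell/t_{\ell-1})<t_\ell.\tag{6}$$
For instance, take $t_{\ell-1}=t_\ell e^{-\vartheta t_\ell/2}$ with a suitable $\vartheta\in(0,1)$.

We now construct the rule. With $L=\log n$, let
$$w(x)=\min_{a_-\le a\le a_+}a^Lx^{1/a-1},\qquad w_\ell(x)=\min\Big\{w(x),\frac{nt_\ell^L}{x}\Big\},\tag{7}$$
and define the quadratic forms
$$T_\ell=\sum_{\nu=1}^Nw_\ell(\nu)\Big(X_\nu^2-\frac{\hat\sigma^2}n\Big),\qquad \ell=1,\dots,r.\tag{8}$$
Let $\hat\ell$ be the smallest $\ell$ with $T_\ell\le t_\ell^L$, and put
$$\hat a=\max\{T_{\hat\ell},\,t_{\hat\ell-1}^L\}^{1/L},\qquad \hat\lambda=K^{2m-1}n^{1-2m\hat a}.\tag{9}$$
If no such index exists, we set $\hat\ell=r+1$ and $\hat a=t_r$.

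**Theorem 1.** *Assume (1) and (D). If $\beta_+<\Phi^r(\beta_-)$, then the direct rule (9), which has order $r$, is adaptive.*

The next theorem shows that no other choice of the forms, or of the function applied to them, improves this threshold.

**Theorem 2.** *Assume (1) and (D), and let $\beta_+>\Phi^r(\beta_-)$. There exist $\eta>0$ and a finite set $\mathcal B\subset[\beta_-,\beta_+]$, depending only on $r$ and $\beta_\pm$, such that for all $Q,\sigma>0$,*
$$\liminf_{n\to\infty}\ n^{-\eta}\inf_{\hat\lambda}\max_{\beta\in\mathcal B}\mathcal R_n(\hat\lambda,\beta)>0.\tag{10}$$
*The infimum is over all direct rules of order $r$, including those which use $Q$ and $\sigma$.*

We close the section with some remarks.

*Remark 3.* The origin of $\Phi$ can be seen from (7). For every $\beta$ in the interval, a function in a ball of $H^\beta$ contributes $O(a(\beta)^L)$ to $T_\ell$. Conversely, for $a\in[t_{\ell-1},t_\ell]$, a component of squared norm $n^{a-1}$ at frequency $n^a$ contributes $a^L$. The $L$th root thus reads off the exponent of the required degrees of freedom. The noise in $T_\ell$ has order $t_\ell^Ln^{-t_\ell/2}$, and (6) says that this is smaller than $t_{\ell-1}^L$, the least value to be read.

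*Remark 4.* In formula (21) of Yoshida [8], the pilot estimators are linear in $\mathbf Y$ and $\hat\sigma^2$ is quadratic. The formula, with any convention for negative values, is therefore a rule of order two. Since $1/4<\Phi(\beta)-\beta<0.285$ for $\beta>1/2$, in the present setting no rule of this kind adapts over an interval of length $0.57$. This does not conflict with Theorem 2 of [8], which concerns the theoretical parameter at one known smoothness.

*Remark 5.* The matrices in Theorem 2 need not commute or be positive, and the forms may be algebraically dependent. In the proof, low frequency components with random amplitudes conceal one component of higher frequency from all $r$ forms at once.

*Remark 6.* It matters that the matrices are fixed in advance. The proof of Theorem 1 uses only that $T_{\hat\ell}\le t_{\hat\ell}^L$ if $\hat\ell\le r$, and that $T_{\hat\ell-1}>t_{\hat\ell-1}^L$ if $\hat\ell\ge2$. Bisection finds such an index after evaluating at most $\lceil\log_2(r+1)\rceil$ forms. Hence $k$ forms chosen sequentially suffice whenever $\beta_+<\Phi^{2^k-1}(\beta_-)$. In particular, Theorem 2 does not cover multistage plug-in rules with data-dependent pilots.

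## 4. Extension to Additive Models

For fixed $d$, consider
$$Y_i=f_0+f_1(x_{i1})+\dots+f_d(x_{id})+\varepsilon_i,\qquad \sum_{i=1}^nf_\alpha(x_{i\alpha})=0\quad(\alpha=1,\dots,d),\tag{11}$$
with a constant $f_0$ and errors as in (1). Component $\alpha$ has its own knots, its own smoothing parameter $\lambda_\alpha$ and its own interval $[\beta_{\alpha-},\beta_{\alpha+}]\subset(1/2,m]$. We assume (D) for each covariate. The estimator minimizes the residual sum of squares plus the $d$ penalties, with the components centered as in (11).

We also assume that the design is *orthogonal*: the empirical distribution of each pair of covariates is the product of its marginals. Orthogonal arrays of strength two, with $q$ equidistant levels and $n=q^2$, are examples.

A direct rule of order $R$ now computes the whole vector $(\hat\lambda_1,\dots,\hat\lambda_d)$ from $R$ fixed quadratic forms. We call it adaptive if, for all $\beta_\alpha\in[\beta_{\alpha-},\beta_{\alpha+}]$ and all $Q,\sigma>0$,
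$$E\|\hat f_\alpha-f_\alpha\|^2=O\big(n^{-2\beta_\alpha/(2\beta_\alpha+1)}\big),\qquad\alpha=1,\dots,d,$$
uniformly over $\max_\alpha\|f_\alpha\|_{H^{\beta_\alpha}}\le Q$. One might hope that several components with short intervals could share a form. This is not possible.

**Theorem 7.** *Under the assumptions of this section, let $r_\alpha\ge1$ be integers with*
$$\Phi^{r_\alpha-1}(\beta_{\alpha-})<\beta_{\alpha+}<\Phi^{r_\alpha}(\beta_{\alpha-}),\qquad\alpha=1,\dots,d.$$
*Then the smallest order of an adaptive direct rule is $r_1+\dots+r_d$.*

## 5. Numerical Values of the Threshold

Table 1 is obtained by iterating (5).

Table 1: The threshold $\Phi^r(\beta_-)$, to two decimals.

| $\beta_-$ | $r=1$ | $r=2$ | $r=3$ | $r=4$ | $r=5$ |
|---|---|---|---|---|---|
| 0.75 | 1.03 | 1.30 | 1.57 | 1.83 | 2.10 |
| 1.00 | 1.27 | 1.54 | 1.81 | 2.07 | 2.33 |
| 1.50 | 1.77 | 2.03 | 2.29 | 2.55 | 2.82 |

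Take $(p,m)=(3,2)$ and $K=\lceil5n^{2/5}\rceil$, as in the simulations of [8], with an equidistant design. The intervals $[1.5,2]$, $[1,2]$ and $[0.75,2]$ require exactly two, four and five forms, respectively. An additive model on an orthogonal array with three components, each of smoothness in $[1,2]$, requires exactly twelve.

## 6. Discussion

As far as rates are concerned, the grid search can be replaced in our setting by a formula in a fixed number of quadratic forms. About four forms are needed for each unknown derivative.

Several questions remain. When $\beta_+=\Phi^r(\beta_-)$, the theorems show only that the smallest order is $r$ or $r+1$. We do not know whether the sequential bound in Remark 6 is optimal, or whether Theorem 7 holds for correlated covariates. Finally, we have not optimized the constants in (9) or studied its finite sample behavior, and we do not claim that it improves on cross-validation in practice.

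## Appendix

Throughout, $n$ is large. The positive constants $c,C$ do not depend on $n$, on the rule, or on $f$ within a given ball. We write $\|\cdot\|_F$ for the Frobenius norm, $\preceq$ for the order of symmetric matrices, and $\Pi$ for the $\langle\cdot,\cdot\rangle_n$-projection onto $\mathcal S$.

We use two standard facts about a vector-valued polynomial $V$, of degree at most $D$, in a standard Gaussian vector $\omega$. Put $\|V\|_2=(E|V|^2)^{1/2}$. The constants do not depend on the dimensions.

**(G1)** For each $k\ge1$, $(E|V|^k)^{1/k}\asymp\|V\|_2$. Also $E\|\nabla V\|_F^2\le D\|V\|_2^2$. For a vector field, the Gaussian divergence $\delta V=\omega^TV-\operatorname{div}V$, which is adjoint to $\nabla$, satisfies $\|\delta V\|_2^2\le(1+D)\|V\|_2^2$ (see Nualart [14]).

**(G2)** If $V\not\equiv0$, then $\Pr(|V|\le t\|V\|_2)\le C_Dt^{1/D}$ for $t>0$. This is the inequality of Carbery and Wright [15], applied to $|V|^2$.

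The first lemma collects familiar properties of splines.

**Lemma A.1.** *We have $\|g\|_n\asymp\|g\|$ on $\mathcal S$, and $1+\tau_\nu\asymp\nu^{2m}$. For $1/2<\beta\le m$,*
$$\Big\|\sum_\nu\theta_\nu\phi_\nu\Big\|_{H^\beta}^2\le C\sum_\nu\nu^{2\beta}\theta_\nu^2,\tag{A.1}$$
$$\sum_\nu\nu^{2\beta}\langle f,\phi_\nu\rangle_n^2+K^{2\beta}\big(\|f-\Pi f\|^2+\|f-\Pi f\|_n^2\big)\le C\|f\|_{H^\beta}^2.\tag{A.2}$$

*Proof.* Let $P_K$ be the $L^2$ projection onto $\mathcal S$. The standard direct and inverse estimates (see Schumaker [16]) give
$$K^m\|f-P_Kf\|+\|P_Kf\|_{H^m}\le C\|f\|_{H^m},\qquad \|g\|_{H^j}\le CK^j\|g\|\quad(g\in\mathcal S,\ j\le m).$$
The Sobolev and Poincaré inequalities on the cells of (D) give
$$\|f\|_n\le C(\|f\|+q^{-\beta}\|f\|_{H^\beta}),\qquad \|f\|\le C(\|f\|_n+q^{-1}\|f'\|).\tag{A.3}$$
Since $K=o(q)$, the two norms are equivalent on $\mathcal S$.

The B-spline coefficients of $g^{(m)}$ are $K^mD_m\mathbf b$, so $\|g^{(m)}\|^2\asymp K^{2m-1}|D_m\mathbf b|^2$. Hence $\|g\|_{H^m}^2\asymp\sum(1+\tau_\nu)\theta_\nu^2$. On $H^m$, the $\nu$th min–max value of $\|f\|_{H^m}^2/\|f\|^2$ has order $\nu^{2m}$, which gives $1+\tau_\nu\ge c\nu^{2m}$. For $\nu\le cK$, we have $\|P_Kf\|\ge\|f\|/2$ on the extremal $\nu$-dimensional subspace, and its image under $P_K$ gives the upper bound. For $\nu>cK$, the upper bound follows from the inverse estimate.

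Interpolation between orders $0$ and $m$ now yields (A.1), and also
$$\sum_\nu\nu^{2\beta}\langle P_Kf,\phi_\nu\rangle_n^2+K^{2\beta}\|f-P_Kf\|^2+\|f-P_Kf\|_{H^\beta}^2\le C\|f\|_{H^\beta}^2.$$
By (A.3), $\|\Pi f-P_Kf\|_n\le\|f-P_Kf\|_n\le CK^{-\beta}\|f\|_{H^\beta}$. As $\nu\le N\le CK$, (A.2) follows. □

*Proof of Theorem 1.* Let $\|f\|_{H^\beta}\le Q$. Put $a=a(\beta)$, $k=n^a$ and $\hat k=n^{\hat a}$, so that $k^{-2\beta}=k/n$ and $\mu=\hat k^{-2m}$ in (3). Write $X_\nu=\theta_\nu+\zeta_\nu$, where $\theta_\nu=\langle f,\phi_\nu\rangle_n$ and the $\zeta_\nu$ are independent $N(0,\sigma^2/n)$.

The exponents in (7) lie in $(0,2m]$. Thus $w$ is increasing and $w(x)/x^{2m}$ is nonincreasing. Differentiation in the minimization variable shows that
$$w(n^t)=t^Ln^{1-t},\qquad a_-\le t\le a_+.\tag{A.4}$$
By (7) and (A.2),
$$\Theta_\ell:=\sum_\nu w_\ell(\nu)\theta_\nu^2\le Ca^L.\tag{A.5}$$

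We first control the errors
$$T_\ell-\Theta_\ell=\sum_\nu w_\ell(\nu)\Big(\zeta_\nu^2-\frac{\sigma^2}n\Big)+2\sum_\nu w_\ell(\nu)\theta_\nu\zeta_\nu-\frac{\hat\sigma^2-\sigma^2}{n}\sum_\nu w_\ell(\nu).$$
By (A.4), $w_\ell(\nu)\le nt_\ell^L/\max(\nu,n^{t_\ell})$. The estimator $\hat\sigma^2$ has variance $O(n^{-1})$ and bias $O(K^{-2\beta})=O(n^{-1/2})$. With $v_\ell=t_\ell^Ln^{-t_\ell/2}$, the three terms therefore have $L^2$ norms at most
$$Cv_\ell,\qquad C(\Theta_\ell v_\ell)^{1/2},\qquad Ct_\ell^Ln^{-1/2}\log n\le Cv_\ell.$$
By (6), $v_\ell\le n^{-2\kappa}t_{\ell-1}^L$ for some $\kappa>0$. Hence $\|T_\ell-\Theta_\ell\|_2\le Cn^{-\kappa}(\Theta_\ell+t_{\ell-1}^L)$. By (G1) and Markov's inequality, the event
$$|T_\ell-\Theta_\ell|\le\tfrac12(\Theta_\ell+t_{\ell-1}^L),\qquad\ell=1,\dots,r,\tag{A.6}$$
has probability $1-O(n^{-4})$. The loss is always at most $C(1+\|\varepsilon\|_n^2)$, so the complementary event contributes $O(n^{-2})$ to the risk. From now on we work on (A.6).

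By (3) and Lemma A.1,
$$\|\hat f_{\hat\lambda}-f\|^2\le C\{U_1(\hat k)+U_2(\hat k)+k/n\},$$
where
$$U_1(x)=\sum_\nu\min\{1,(\nu/x)^{2m}\}\theta_\nu^2,\qquad U_2(x)=\sum_\nu\min\{1,(x/\nu)^{2m}\}\zeta_\nu^2.$$

Consider $U_2$. If $\hat a>t_0$, one of $\ell=\hat\ell$ and $\ell=\hat\ell-1$ satisfies $T_\ell\ge\hat a^L\ge t_{\ell-1}^L$. Then (A.6) and (A.5) give $\hat a^L\le3\Theta_\ell\le Ca^L$. Hence $\hat a\le a+C/L$, which is also true if $\hat a=t_0$. Thus $\hat k\le Ck$ and $U_2(\hat k)\le U_2(Ck)$, whose expectation is $O(k/n)$.

Consider $U_1$. By (A.2), $U_1(k)\le Ck/n$, which settles the case $\hat k\ge k$. If $\hat k<k$, then $\hat\ell\le r$ and $\hat a\le t_{\hat\ell}$, and (A.6) gives $\Theta_{\hat\ell}\le3\hat a^L$. By (A.4) and the monotonicity properties of $w$,
$$w_{\hat\ell}(\nu)\ge\frac{n\hat a^L}{k}\min\{1,(\nu/\hat k)^{2m}\},\qquad \nu\le k.$$
Consequently $U_1(\hat k)\le3k/n+\sum_{\nu>k}\theta_\nu^2\le Ck/n$. □

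The lower bounds need three more lemmas. The first is a quantitative form of the fact that matrices which are dependent at every vector have a combination of low rank. The differentiation step comes from the proof of that fact in Bogachev et al. [17, Theorem 2.2].

**Lemma A.2.** *Let $\mathcal A$ be a space of $n\times n$ matrices of dimension at most $r$. There is an orthogonal projection $P$ with $\dim\ker P\le r^2$ such that, for every fixed $\mathbf f\in\mathbb R^n$ and $\varepsilon\sim N(0,I)$, with probability at least $0.9$,*
$$\|AP\|_F\le C_r|A(\mathbf f+\varepsilon)|\quad\text{for all }A\in\mathcal A.$$

*Proof.* Let $\operatorname{dist}(A)$ be the Frobenius distance from $A$ to the matrices of rank at most $r$. For $t\ge1$, choose a basis of $\mathcal A$ of maximal volume from the compact set
$$\{A\in\mathcal A:\operatorname{dist}(A)\le1,\ \|A\|_F\le t\},$$
as in Auerbach's lemma. By Cramer's rule, every member of this set has coordinates in $[-1,1]$. Let $P_t$ project onto the common kernel of best rank $r$ approximations to the basis matrices. Then $\dim\ker P_t\le r^2$, and $\|AP_t\|_F\le r$ on the set. Take a limit point $P$ of $P_t$ as $t\to\infty$. By homogeneity,
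$$\|AP\|_F\le r\operatorname{dist}(A),\qquad A\in\mathcal A.\tag{A.7}$$

Now let $(A_l)$ be any basis of $\mathcal A$. Apply the Gram–Schmidt process to the vectors $A_ly$, omitting projections onto vectors which vanish identically in $y$, and clear denominators. We obtain matrices $\tilde A_l(y)=\sum_{k\le l}c_{lk}(y)A_k$ such that the vectors $v_l(y)=\tilde A_l(y)y$ are mutually orthogonal. The $c_{lk}$ are polynomials of degree bounded in terms of $r$, and $c_{ll}\not\equiv0$. The Jacobian of $v_l$ is
$$\nabla v_l(y)=\tilde A_l(y)+\sum_{k\le l}(A_ky)\nabla c_{lk}(y)^T.$$
The sum has rank at most $r$, so (A.7) gives $\|\tilde A_l(y)P\|_F\le r\|\nabla v_l(y)\|_F$.

Take $y=\mathbf f+\varepsilon$. By (G1), Markov's inequality and (G2), with probability at least $0.9$ we have $\|\nabla v_l(y)\|_F\le C_r|v_l(y)|$ for all $l$; this is trivial when $v_l\equiv0$. The $\tilde A_l(y)$ form a basis almost surely. For $A=\sum_lz_l\tilde A_l(y)$, orthogonality gives
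$$\|AP\|_F\le C_r\sum_l|z_l||v_l(y)|\le C_r\sqrt r\,|Ay|.\qquad\square$$

The next proof combines Gaussian integration by parts with (G2), following Nourdin and Poly [18]. Recent bounds of this type for polynomial vectors are given by Kosov and Zhukova [19]. We need a version which allows singular laws.

**Lemma A.3.** *Let $F(s,\omega)\in\mathbb R^r$ be a polynomial of degree at most two, where $\omega$ is standard Gaussian, and let $\nabla$ act on $\omega$. Suppose that, on an event $\mathcal E$ of probability at least $1/2$,*
$$|\partial_sz^TF(s,\omega)|+|\nabla\partial_sz^TF(s,\omega)|\le\epsilon\,|\nabla z^TF(0,\omega)|\tag{A.8}$$
*for all $s\in[0,1]$ and $z\in\mathbb R^r$, where $0<\epsilon\le1/2$. Then the total variation distance between the laws of $F(0,\omega)$ and $F(1,\omega)$ is at most $C\epsilon^c$, with $C,c$ depending only on $r$.*

*Proof.* Let $J_s$ be the Jacobian of $F(s,\cdot)$. Select a maximal set of rows of $J_0$ which are independent for almost every $\omega$, and denote restriction to these rows by a tilde. If the set is empty, then $\partial_sF\equiv0$ and there is nothing to prove. Otherwise define the polynomials
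$$\Delta_s=\det(\tilde J_s\tilde J_s^T),\qquad V_s=\tilde J_s^T\operatorname{adj}(\tilde J_s\tilde J_s^T)\,\partial_s\tilde F.$$

On $\mathcal E$ we have $\frac12|J_0^Tz|\le|J_s^Tz|\le\frac32|J_0^Tz|$. Hence, almost everywhere on $\mathcal E$, the selected rows are a basis of the row space of $J_s$. By (A.8) and duality, the equation $J_sv=\partial_sF$ has a solution with $|v|\le2\epsilon$. Its solution of least norm is $V_s/\Delta_s$. Also $|z^T\partial_s(J_sJ_s^T)z|\le4\epsilon\,z^TJ_sJ_s^Tz$. Therefore, almost everywhere on $\mathcal E$,
$$J_sV_s=\Delta_s\partial_sF,\qquad \Delta_s\asymp\Delta_0,\qquad |V_s|+|\partial_s\Delta_s|\le C\epsilon\Delta_0.$$
The first relation is a polynomial identity on a set of positive measure, so it holds everywhere.

Divide $V_s$ and $\Delta_s$ by the constant $\|\Delta_0\|_2$. By Markov's inequality and (G2), $c\le\Delta_0\le C$ on a subset of $\mathcal E$ of probability at least $1/4$. Applying (G2) again, we obtain, uniformly in $s$,
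$$\|\Delta_s\|_2\asymp1,\qquad \|V_s\|_2+\|\partial_s\Delta_s\|_2\le C\epsilon.$$

Let $\varphi$ be smooth and compactly supported with $|\varphi|\le1$. For $0<t\le1$, put $\chi_s=\Delta_s/(\Delta_s+t)$. The polynomial identity and integration by parts give
$$\frac d{ds}E[\varphi(F)\chi_s]=E\Big[\varphi(F)\Big\{\frac{t\,\partial_s\Delta_s}{(\Delta_s+t)^2}+\frac{\delta V_s}{\Delta_s+t}+\frac{V_s^T\nabla\Delta_s}{(\Delta_s+t)^2}\Big\}\Big].$$
By (G1), this is at most $C\epsilon/t^2$ in absolute value. By (G2),
$$E(1-\chi_s)\le\sqrt t+\Pr(\Delta_s\le\sqrt t)\le Ct^c.$$
Integrate over $s\in[0,1]$ and take $t=\epsilon^{1/3}$. □

The last lemma finds the frequency to be concealed. It uses the growth of a determinant under rank one updates, a device familiar from stochastic regression (see Lai and Wei [20]). For an integer $M$, put
$$h=\frac{a_+-a_-}M,\qquad a_i=a_-+ih,\qquad \gamma_i=h\Big(\frac2{a_{i+1}}-1\Big).$$

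**Lemma A.4.** *Let $r,R\ge0$ be integers with $a_-<\psi^r(a_+)$, and let $M$ be sufficiently large in terms of $a_\pm,r,R$. For each $C_0$, the following holds for all large $n$. For $0\le i<M$, let $y_i$ be vectors and $G_i$ symmetric matrices, of a common dimension at most $R$, with $y_iy_i^T\preceq C_0I$ and $0\preceq G_i\preceq C_0I$. Put*
$$\Omega_j=I+n^h\sum_{i<j}G_i,\qquad S_j=\sum_{i<j}n^{\gamma_i}y_iy_i^T.$$
*If at most $r$ eigenvalues of $S_M$ exceed $C_0n^{-a_+}$, then some $j\in\{1,\dots,M-1\}$ satisfies*
$$G_j\preceq n^{-h^2}\Omega_j,\qquad y_jy_j^T\preceq n^{-h^2}(n^{-a_j}I+S_j).\tag{A.9}$$

*Proof.* Suppose there are counterexamples for infinitely many $n$. If the first inequality fails at $j$, then $\det\Omega_{j+1}\ge n^{h/2}\det\Omega_j$. Since $\det\Omega_M\le Cn^{Rh}$, this happens for at most $2R$ indices. The second inequality must therefore fail for all but at most $2R+1$ indices $j\in\{0,\dots,M-1\}$. Where it fails,
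$$\det(n^{-a_j}I+S_{j+1})\ge n^{\gamma_j-h^2}\det(n^{-a_j}I+S_j).\tag{A.10}$$

Pass to a subsequence along which these indices are fixed and the limits
$$e_k(j)=\lim\{-\log_n(k\text{th largest eigenvalue of }S_j)\}\in[-\gamma_0,\infty]$$
exist. Eigenvalues beyond the dimension are taken to be zero. The numbers $e_k(j)$ are nondecreasing in $k$ and nonincreasing in $j$, and $e_k(j)\ge a_+$ for $k>r$. Thus (A.10) becomes
$$\sum_{k=1}^r\big[\min\{a_j,e_k(j)\}-\min\{a_j,e_k(j+1)\}\big]\ge\gamma_j-h^2.\tag{A.11}$$
Each bracket is nonnegative for every $j$.

Let $j_k$ be the first $j<M$ with $e_k(j+1)<a_j$, or $M$ if there is none. Then $j_1\le\dots\le j_{r+1}=M$. The $k$th bracket vanishes for $j<j_k$. From $j_k$ onward the brackets telescope, and their total is at most $a_{j_k}+\gamma_0$.

Put $\Xi(t)=\int_{a_-}^t(2/x-1)\,dx$, so that $\sum_{i<j}\gamma_i=\Xi(a_j)+O(h)$. Summing (A.11) over the indices $j<j_{\ell+1}$ at which it holds gives
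$$\Xi(a_{j_{\ell+1}})\le a_{j_1}+\dots+a_{j_\ell}+O(h),\qquad\ell=0,\dots,r.\tag{A.12}$$
The implied constants depend only on $a_\pm,r,R$.

Define $\bar t_0=a_-$ and $\psi(\bar t_\ell)=\bar t_{\ell-1}$. As $\psi$ is increasing on $(0,1)$ and $a_-<\psi^r(a_+)$, these points exist and $\bar t_r<a_+$. From $2\log(\bar t_\ell/\bar t_{\ell-1})=\bar t_\ell$ we get
$$\Xi(\bar t_\ell)=\bar t_0+\dots+\bar t_{\ell-1}.$$
Since $\Xi'\ge1$ on $[a_-,a_+]$, induction in (A.12) yields $a_{j_{\ell+1}}\le\bar t_\ell+O(h)$. For $\ell=r$ this says $a_+\le\bar t_r+O(h)$, which is false for large $M$. □

*Proof of Theorem 2.* By rescaling, assume $\sigma=1$. Take $M$ from Lemma A.4 with $R=r$, so large that $h\le a_-$. Let $\mathcal A$ be the span of the matrices in (4), take $P$ from Lemma A.2, and put $U=\ker P$. The map $A\mapsto\|AP\|_F$ is a Euclidean seminorm, so there is a surjective linear map $z=z(A)$ onto a space of dimension at most $r$ with $|z|=\|AP\|_F$. We identify a spline with its vector of values at the design points.

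*Step 1: choice of directions.* For $0\le i<M$, let
$$E_i=\operatorname{span}\{\phi_\nu:n^{a_i}/2<\nu\le n^{a_i}\}.$$
These spaces exist by (D) and are mutually orthogonal. We successively choose $u_i\in E_i$ with $|u_i|=1$. We require $u_i$ to be orthogonal to $U$, $AU$, $Au_k$ and $AA'u_k$ for all $A,A'\in\mathcal A$ and $k<i$. By symmetry of the matrices,
$$PAu_i=Au_i,\qquad u_i^TAu_k=0,\qquad Au_i\perp A'u_k\qquad(i\ne k).\tag{A.13}$$

The number of constraints is bounded, so they leave a subspace of $U^\perp$ of dimension at least $n^{a_i}/3$. Choose $A'_l\in\mathcal A$ such that the $z(A'_l)$ form an orthonormal basis. The average of $\sum_l|A'_lu|^2$ over an orthonormal basis of that subspace is at most $3rn^{-a_i}$. We can therefore also require
$$|Au_i|^2\le3rn^{-a_i}|z|^2,\qquad A\in\mathcal A.$$
Define $G_i$ and $y_i$ by
$$z^TG_iz=n^{a_i}|Au_i|^2,\qquad z^Ty_i=n^{a_i/2}u_i^TAu_i.$$
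Lemma A.4 applies, its eigenvalue condition being automatic. Fix $j$ satisfying (A.9).

*Step 2: two priors.* Let $\beta(a)=(1/a-1)/2$ and
$$\rho_i(a)^2=c_0n^{1+a_i-a_i/a}.$$
Since $\|u_i\|_n^2=1/n$, (A.1) gives $\|\rho_i(a)u_i\|_{H^{\beta(a)}}^2\le Cc_0$. Let $0<\eta<h$, to be chosen below. Put $\rho_i=\rho_i(a_j-\eta)$ for $i<j$, and $\rho_j=\rho_j(a_j+\eta)$. With independent standard normal $\xi_i$, define
$$f^{[s]}=\sum_{i<j}\rho_i\xi_iu_i+s\rho_ju_j,\qquad \mathbf Y_s=f^{[s]}+\varepsilon.$$
If $c_0$ is small, then with probability at least $0.95$,
$$\|f^{[0]}\|_{H^{\beta(a_j-\eta)}}\le Q,\qquad \|f^{[1]}\|_{H^{\beta(a_j+\eta)}}\le Q.\tag{A.14}$$

*Step 3: the forms do not distinguish the priors.* Let $\omega=(\varepsilon,\xi)$ and $F_A(s)=\mathbf Y_s^TA\mathbf Y_s$. Then
$$|\nabla F_A(0)|^2=4|A\mathbf Y_0|^2+4\sum_{i<j}\rho_i^2(u_i^TA\mathbf Y_0)^2.$$
With probability at least $1/2$, the following hold for all $A\in\mathcal A$ and all relevant $i$:
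$$|z|\le C|A\mathbf Y_0|,\qquad |PA\varepsilon|\le C|z|,\qquad |u_i^TA\varepsilon|\le C|Au_i|,\qquad |\xi_i|\ge c.$$
The first is Lemma A.2, applied conditionally on $\xi$. The second follows from $E|PA'_l\varepsilon|^2=1$. The third holds because the vectors $Au_i$ lie in a fixed space of bounded dimension.

On this event, (A.13) gives $Af^{[0]}=PA\mathbf Y_0-PA\varepsilon$. Hence
$$\sum_{i<j}\rho_i^2\xi_i^2|Au_i|^2=|Af^{[0]}|^2\le C|A\mathbf Y_0|^2.$$
Moreover, $\rho_i^2\xi_iu_i^TAu_i=\rho_iu_i^TA\mathbf Y_0-\rho_iu_i^TA\varepsilon$. Combining these facts,
$$|z|^2+\sum_{i<j}\big\{\rho_i^2|Au_i|^2+\rho_i^4(u_i^TAu_i)^2\big\}\le C|\nabla F_A(0)|^2.\tag{A.15}$$
On the other hand, $\partial_sF_A=2\rho_ju_j^TA\varepsilon+2s\rho_j^2u_j^TAu_j$, so
$$\big(|\partial_sF_A|+|\nabla\partial_sF_A|\big)^2\le C\big\{\rho_j^2|Au_j|^2+\rho_j^4(u_j^TAu_j)^2\big\}.\tag{A.16}$$

For any $i<j\le M$,
$$1-\frac{a_i}{a_j}\ge h,\qquad 2+a_i-\frac{2a_i}{a_j}\ge a_j+\gamma_i.\tag{A.17}$$
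Indeed, the two sides of the second inequality differ by $(a_j-a_{i+1})\{2a_i/(a_ja_{i+1})-1\}$, and $a_{i+1}\le2a_i$.

Replacing each $\rho_i$ by $\rho_i(a_j)$ changes the terms in braces in (A.15) and (A.16) by factors of at most $n^{C_1\eta}$, where $C_1$ depends only on $a_-$. By (A.17), the left side of (A.15) is thus at least
$$cn^{-C_1\eta}\,z^T\{\Omega_j+n^{a_j}(n^{-a_j}I+S_j)\}z,$$
while the right side of (A.16) is at most
$$Cn^{C_1\eta}\,z^T\{G_j+n^{a_j}y_jy_j^T\}z.$$
Choose $\eta$ with $2C_1\eta<h^2$. By (A.9), condition (A.8) holds for the vector of $r$ forms, with $\epsilon^2=Cn^{2C_1\eta-h^2}\to0$. By Lemma A.3, the total variation distance between the laws of $\hat\lambda$ under $s=0$ and $s=1$ tends to zero, uniformly over all rules.

*Step 4: the loss.* Let $\hat\mu$ correspond to $\hat\lambda$ as in (3). By Step 3, either $\hat\mu\le n^{-2ma_j}$ with probability at least $0.4$ under $s=0$, or $\hat\mu>n^{-2ma_j}$ with probability at least $0.4$ under $s=1$. Let $\varepsilon^{(j)}$ be the projection of $\varepsilon$ onto $E_j$. With probability at least $0.9$, (A.14) holds and $|\varepsilon^{(j)}|^2\asymp n^{a_j}$. We intersect the relevant event with this one. By Lemma A.1, $\tau_\nu\asymp n^{2ma_j}$ on $E_j$.

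In the first case, the shrinkage factors in (3) are at least $c$ on $E_j$, and $f^{[0]}\perp E_j$. The loss is then at least
$$c|\varepsilon^{(j)}|^2/n\ge cn^{\eta}\,n^{(a_j-\eta)-1}.$$

In the second case, these factors are at most $1-c$. The component of $\hat f_{\hat\lambda}-f^{[1]}$ in $E_j$ then has Euclidean norm at least $c\rho_j-|\varepsilon^{(j)}|$. Since $a_j+\eta<1/2$, we have $\rho_j^2\ge c_0n^{a_j+2\eta}$. The loss is therefore at least $cn^\eta\,n^{(a_j+\eta)-1}$.

In either case the bound holds together with (A.14) with probability at least $0.3$. This proves (10) with $\mathcal B=\{\beta(a_j\pm\eta):1\le j<M\}$. □

*Proof of Theorem 7.* For each covariate, take the first Demmler–Reinsch function to be constant. Centered functions of different covariates are orthogonal for $\langle\cdot,\cdot\rangle_n$. Hence $\hat f_\alpha$ is given by (3) with the first term omitted, and its coefficients $X_\nu$ have means $\langle f_\alpha,\phi_\nu\rangle_n$. By (A.2), the residual variance of the unpenalized additive fit has $L^2$ error $O(n^{-1/2})$. Using it in (8), the proof of Theorem 1 applies to each component. Thus $\sum_\alpha r_\alpha$ forms suffice.

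Now consider a rule of order $R=\sum_\alpha r_\alpha-1$, and take $\sigma=1$. Choose a common large $M$ and carry out the construction in Step 1 for all components, imposing (A.13) between all the chosen vectors. For each $\alpha$ we obtain $y_{\alpha i}$, $G_{\alpha i}$ and $S_{\alpha j}$. With $a_{\alpha+}=a(\beta_{\alpha-})$, put
$$W_\alpha=n^{a_{\alpha+}}S_{\alpha M},\qquad \Gamma=I+\sum_\alpha W_\alpha,\qquad \Gamma_\alpha=\Gamma-W_\alpha.$$
Since $\sum_\alpha\operatorname{tr}(\Gamma^{-1}W_\alpha)\le R$, some $\alpha$ satisfies $\operatorname{tr}(\Gamma^{-1}W_\alpha)\le r_\alpha-1/d$. If $x_1\ge x_2\ge\cdots$ are the eigenvalues of $\Gamma_\alpha^{-1}W_\alpha$, this reads
$$\sum_k\frac{x_k}{1+x_k}\le r_\alpha-\frac1d.$$
It follows that at most $r_\alpha-1$ of the $x_k$ exceed $dr_\alpha$.

Change the coordinates $z$ so that $\Gamma_\alpha$ becomes the identity. As $\Gamma_\alpha\succeq I$, the bounds on $y_{\alpha i}$ and $G_{\alpha i}$ persist. Lemma A.4, with $r=r_\alpha-1$, gives an index $j$ satisfying (A.9) for component $\alpha$ in the new coordinates.

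For this component use the two priors of Step 2. Under both priors, let the intercept be zero and let
$$f_{\alpha'}=\sum_{i<M}\rho_{\alpha'i}(a_{\alpha'+})\,\xi_{\alpha'i}\,u_{\alpha'i},\qquad\alpha'\ne\alpha,$$
with further independent standard normal variables. For small $c_0$, with probability at least $0.95$, (A.14) holds and each $f_{\alpha'}$ lies in the ball of radius $Q$ in $H^{\beta_{\alpha'-}}$.

The derivation of (A.15) now includes the additional terms. By (A.17) with $j=M$, they contribute at least $c\sum_{\alpha'\ne\alpha}z^TW_{\alpha'}z$ in the old coordinates. Hence (A.15) holds with $z^T\Gamma_\alpha z$ in place of $|z|^2$, which is (A.15) in the new coordinates. Inequality (A.16) is unchanged.

The rest of Step 3 and Step 4 show that $\hat f_\alpha$ loses a factor $cn^\eta$ at one of finitely many smoothness vectors, and this finite set does not depend on $n$. The rule is therefore not adaptive. □

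## References

[1] P. H. C. Eilers and B. D. Marx, "Flexible smoothing with B-splines and penalties," *Statistical Science*, vol. 11, pp. 89–121, 1996.

[2] K.-C. Li, "Asymptotic optimality of $C_L$ and generalized cross-validation in ridge regression with application to spline smoothing," *The Annals of Statistics*, vol. 14, pp. 1101–1112, 1986.

[3] A. Kneip, "Ordered linear smoothers," *The Annals of Statistics*, vol. 22, pp. 835–866, 1994.

[4] O. V. Lepski, "Asymptotically minimax adaptive estimation I: upper bounds. Optimally adaptive estimates," *Theory of Probability and Its Applications*, vol. 36, pp. 682–697, 1991.

[5] D. Ruppert, S. J. Sheather, and M. P. Wand, "An effective bandwidth selector for local least squares regression," *Journal of the American Statistical Association*, vol. 90, pp. 1257–1270, 1995.

[6] M. P. Wand, "On the optimal amount of smoothing in penalised spline regression," *Biometrika*, vol. 86, pp. 936–940, 1999.

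[7] G. Claeskens, T. Krivobokova, and J. D. Opsomer, "Asymptotic properties of penalized spline estimators," *Biometrika*, vol. 96, pp. 529–544, 2009.

[8] T. Yoshida, "Direct determination of smoothing parameter for penalized spline regression," *Journal of Probability and Statistics*, vol. 2014, Article ID 203469, 2014.

[9] Y. Y. Bay and K. A. Yearick, "Solve for the hyperparameter, skip the search: Kolmogorov-optimal scaling laws for spline regression," arXiv:2606.23575, 2026.

[10] C. R. Loader, "Bandwidth selection: classical or plug-in?" *The Annals of Statistics*, vol. 27, pp. 415–438, 1999.

[11] G. Blanchard, M. Hoffmann, and M. Reiß, "Early stopping for statistical inverse problems via truncated SVD estimation," *Electronic Journal of Statistics*, vol. 12, 2018, arXiv:1710.07278.

[12] B. Stankewitz, "Smoothed residual stopping for statistical inverse problems via truncated SVD estimation," *Electronic Journal of Statistics*, vol. 14, 2020, arXiv:1909.13702.

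[13] A. Demmler and C. Reinsch, "Oscillation matrices with spline smoothing," *Numerische Mathematik*, vol. 24, pp. 375–382, 1975.

[14] D. Nualart, *The Malliavin Calculus and Related Topics*, 2nd edition, Springer, 2006.

[15] A. Carbery and J. Wright, "Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$," *Mathematical Research Letters*, vol. 8, pp. 233–248, 2001.

[16] L. L. Schumaker, *Spline Functions: Basic Theory*, 3rd edition, Cambridge University Press, 2007.

[17] V. I. Bogachev, E. D. Kosov, I. Nourdin, and G. Poly, "Two properties of vectors of quadratic forms in Gaussian random variables," *Theory of Probability and Its Applications*, vol. 59, 2015, arXiv:1305.5990.

[18] I. Nourdin and G. Poly, "Convergence in total variation on Wiener chaos," *Stochastic Processes and Their Applications*, vol. 123, pp. 651–674, 2013.

[19] E. Kosov and A. Zhukova, "Nondegeneracy and regularity of polynomial pushforwards," arXiv:2608.01516, 2026.

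[20] T. L. Lai and C. Z. Wei, "Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems," *The Annals of Statistics*, vol. 10, pp. 154–166, 1982.
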